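# Analyticity of the Diffusivity and the High-Gain Limit of a Backstepping Observer for the Quasilinear Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the linear heat equation, the gain $\sigma$ of the backstepping observer can be raised without limit, and the convergence rate rises with it. Belhadjoudja and Morris applied the same observer gains to the quasilinear heat equation. Their stability conditions exclude large $\sigma$, but their simulations suggested that the restriction might not be genuine. We show that the answer depends on the analyticity of the diffusivity. Consider a steady state held by a known source. If its diffusivity profile fails to be real-analytic at one interior point, then the estimation error is unstable for every sufficiently large $\sigma$, however small the mismatch with the design diffusivity $a$. Conversely, suppose that along a bounded trajectory the profile extends to an even holomorphic function close to $a$ on a large enough complex disc. Then the observer converges locally for all $\sigma\ge a$, at nearly the linear rate. For the steady states produced by a small cosine source, with $a$ equal to the diffusivity at the operating point, arbitrarily large gains are therefore admissible if and only if the diffusivity is analytic at that point. Without a source, if the diffusivity has different finite positive limits at $\pm\infty$, then at each large gain no overshoot bound is uniform in the initial state of the system.

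## 1 Introduction

State-dependent diffusion governs heat transport in plasmas and phase-change materials, and the flow of gases through porous media [3]. The state is often measured only at the boundary, so an observer is needed, preferably one whose speed can be tuned. The diffusivity is often obtained by interpolating tabulated data, so it is natural to assume only that it has a few derivatives.

For a constant diffusivity $a$, the backstepping observer of Smyshlyaev and Krstic [4] achieves any prescribed rate $\sigma$. The kernels can be recomputed for a known space-dependent diffusivity [5,6], and they grow at most like $\exp(C\sqrt\sigma)$ [6]. In the quasilinear problem, however, the diffusivity profile depends on the unknown state. Belhadjoudja and Morris [1] therefore kept the constant-coefficient gains. For a $\mathscr C^2$ diffusivity, they gave conditions for local exponential stability in $H^1$ and estimated the region of attraction. They also noted that their analysis carries over to known inputs. For fixed $a$ and any nonzero mismatch, their conditions fail when $\sigma$ is large. Their later observer [2] converges globally in $L^1$, but its guaranteed rate stays below $\pi^2/4$ times the lower bound on the diffusivity. Sensitivity to small errors in the principal part is known for hyperbolic systems, where adding diffusion can restore robustness [7].

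In the simulations of [1, Section 6], convergence was lost at large $\sigma$ and recovered on a finer mesh. This left open whether the limit on the gain belongs to the observer or only to its analysis and discretization.

We prove three results on this question.

- **The limit can be genuine (Theorem 1).** At a steady state held by a known source, one interior point of non-analyticity of the diffusivity profile makes the observer unstable for all large $\sigma$. The growth rate is at least a multiple of $\sigma$, and the multiple does not shrink with the defect.
- **Analyticity can remove it (Theorem 2).** If the profile is even and holomorphic on a sufficiently large complex disc, and the mismatch is small there, then all gains $\sigma\ge a$ are admissible. The trajectory may vary in time, with or without a source.
- **The obstruction also affects the unforced system (Theorem 3).** For a diffusivity with two different limiting values, and at each large gain, the overshoot is unbounded over the initial states of the system.

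Theorem 1 rests on the positivity of the backstepping gains, which makes the characteristic function behave like a partition function. We borrow the principle of Yang and Lee [8] that a limiting free energy is analytic wherever the partition function has no nearby zeros. Here the free energy is a Legendre transform from which the diffusivity can be recovered. Theorem 2 uses the backstepping transformation as a transmutation that shifts the spectral parameter, a classical property of operators with Bessel kernels (see [9]). It combines a commutator identity with a small-gain argument. We are not aware of earlier work that links the admissible gains of this observer to the analyticity of the diffusivity.

## 2 Notation

The symbols $|\cdot|_{L^p}$, $|\cdot|_{H^j}$ and $|\cdot|_\infty$ denote the usual norms on $(0,1)$. Integrals without limits are taken in space over $(0,1)$. Function spaces are complexified in spectral arguments, and zeros are counted with multiplicity. A function is analytic at a point if it is real-analytic near that point. The letters $c$ and $C$ denote positive constants that may change between occurrences.

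## 3 System Description

We study
$$
\Sigma:\quad z_t=(\alpha(z)z_x)_x+u(x,t),\qquad z_x(0,t)=z_x(1,t)=0,\qquad z(\cdot,0)=z_o,
$$
with output $z(1,t)$. The source $u$ is known and Hölder continuous. The case $u=0$ is the main setting of [1], and known inputs are discussed in [1, Section 7]. Solutions are classical in the sense of [1, Definition 1].

**Assumption 1.** We have $\alpha\in\mathscr C^2(\mathbb R;\mathbb R_{>0})$, and $z$ is a forward-complete solution with $|z|,|z_x|,|z_{xx}|\le M$.

Set $A(z):=\int_0^z\alpha(v)\,dv$. The *diffusivity profile* is
$$
b(x,t):=\alpha(z(x,t)).
$$
It satisfies $b_x(0,t)=b_x(1,t)=0$. Every $z\in\mathscr C^3([0,1])$ with $z'(0)=z'(1)=0$ is a steady state for the source $u=-A(z)''$.

## 4 Observer Design

The observer of [1], with the source included, is
$$
\hat\Sigma:\quad
\begin{cases}
\hat z_t=(\alpha(\hat z)\hat z_x)_x+u+p_1(x)\big(z(1,t)-\hat z(1,t)\big),\\
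\hat z_x(0,t)=0,\qquad \hat z_x(1,t)=p_{10}\big(z(1,t)-\hat z(1,t)\big).
\end{cases}
$$
Given $a,\sigma>0$, let $\lambda:=\sigma/a$ and $r:=\sqrt\lambda$. Define
$$
\mathcal I(\varrho):=\frac{I_1(\sqrt\varrho)}{\sqrt\varrho}=\sum_{n\ge0}\frac{\varrho^n}{2^{2n+1}n!(n+1)!},\qquad p(x,y):=-\lambda y\,\mathcal I\big(\lambda(y^2-x^2)\big).
$$
The gains are $p_1(x):=-ap_y(x,1)$ and $p_{10}:=\lambda/2$. Like [1], we take the well-posedness of $\Sigma$ and $\hat\Sigma$ from the classical theory [10, Chapter V].

The error $e:=z-\hat z$ takes its values in
$$
D:=\{e\in H^2:\ e'(0)=0,\ e'(1)=-p_{10}e(1)\}.
$$
We write $\mathscr E_o(\omega)$ for the set of initial errors $e_o\in D$ with Hölder continuous second derivative and $|e_o|_{H^1}\le\omega$.

Rescaling time replaces $(\alpha,a,\sigma)$ by $(\alpha/a,1,\lambda)$. The theorems and examples are stated in the original variables. **Elsewhere in Sections 4 and 5, we take $a=1$ and $\lambda\ge1$.**

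We have $p_1=\lambda\mathcal I(\varrho)+2\lambda^2\mathcal I'(\varrho)$ with $\varrho=\lambda(1-x^2)$. Moreover, $0<\mathcal I'\le\mathcal I$ and $\log\mathcal I(\varrho)=\sqrt\varrho+O(\log(2+\varrho))$ for $\varrho\ge0$. Hence, uniformly on $[0,1]$,
$$
p_1>0,\qquad \log p_1(x)=r\sqrt{1-x^2}+O(\log(1+r)). \tag{1}
$$

Let $(Pw)(x):=w(x)-\int_x^1p(x,y)w(y)\,dy$. Let $\Lambda:=\lambda-\partial_x^2$, with domain $D_N:=\{w\in H^2:w'(0)=w'(1)=0\}$. The backstepping identity ([4]; see also [1, Lemma 1]) states that $P$ is invertible on $L^2$, maps $D_N$ onto $D$, and satisfies
$$
(Pw)(1)=w(1),\qquad (Pw)''-p_1w(1)=-P\Lambda w\qquad\forall w\in D_N. \tag{2}
$$

## 5 Main Results

We first separate the error dynamics into a linear part and a remainder. We then treat the three results in turn, each after the lemmas it needs.

**Lemma 1.** Under Assumption 1,
$$
e_t=(be)_{xx}-p_1e(1,t)+f,\qquad |f|_{L^2}\le\varpi(|e|_{H^1})\,|e|_{H^2}\quad\text{if }|e|_{H^1}\le1, \tag{3}
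$$
where $\varpi$ is nondecreasing and $\varpi(0^+)=0$. If $\alpha\in\mathscr C^3$, one can take $\varpi(\delta)=C\delta$. Furthermore, $E:=\frac12\big(|e|_{H^1}^2+p_{10}e(1,t)^2\big)$ satisfies
$$
\dot E+4\lambda E\le-c|e|_{H^2}^2+\exp(Cr)|e|_{L^2}^2\qquad\text{if }|e|_{H^1}\le\delta_0. \tag{4}
$$
The function $\varpi$ and the positive constants $\delta_0,c,C$ depend only on $\alpha$ and $M$.

*Proof.* Let $N(z,e):=A(z)-A(z-e)-\alpha(z)e$. The equation in (3) holds with
$$
f=N_ee_{xx}+N_{ee}e_x^2+2N_{ez}e_xz_x+N_{zz}z_x^2+N_zz_{xx}.
$$
Uniformly for $|z|\le M$, the derivatives $N_e,N_{ee},N_{ez},N_{zz},N_z$ are respectively $O(e)$, $O(1)$, $O(e)$, $o(e)$ and $O(e^2)$. If $\alpha\in\mathscr C^3$, then $N_{zz}=O(e^2)$. The bound on $f$ follows from $|e|_\infty\le C|e|_{H^1}$ and $|e_x|_\infty\le C|e|_{H^2}$.

The boundary conditions give $\dot E=\int(e-e_{xx})e_t$. Substituting (3), we get
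$$
\dot E+4\lambda E\le-c|e|_{H^2}^2+C(\lambda^2+|p_1|_\infty)|e|_{H^1}|e|_{H^2}+C\varpi(|e|_{H^1})|e|_{H^2}^2.
$$
The last term is absorbed when $\delta_0$ is small. For the middle term, use (1), the inequality $|e|_{H^1}^2\le C|e|_{L^2}|e|_{H^2}$, and Young's inequality. ∎

### 5.1 Instability at a steady state

Let $b=b(x)$ be piecewise $\mathscr C^1$ and bounded away from zero. We allow finitely many jumps for use in Section 5.3. For $s\in\mathbb C$, let $\phi(\cdot,s)$ be the $\mathscr C^1$ solution of
$$
b\phi''=s\phi,\qquad\phi(0)=1,\qquad\phi'(0)=0.
$$
The *characteristic function* is the entire function
$$
\Delta(s):=b(1)\big(\phi'(1,s)+p_{10}\phi(1,s)\big)+\int p_1\phi(\cdot,s).
$$

**Lemma 2.** Let $b$ be the profile of a steady state, and let $\mathcal Le:=(be)''-p_1e(1)$ on $D$. Then
$$
\int\phi\,\mathcal Le=s\int e\phi-\Delta(s)e(1)\qquad\forall e\in D. \tag{5}
$$
The spectrum of $\mathcal L$ consists of eigenvalues, and these are the zeros of $\Delta$. The resolvent is uniformly bounded from $L^2$ to $H^2$ for $\operatorname{Re}s\ge0$ and $|s|$ large.

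*Proof.* Two integrations by parts give (5). The operator $b\partial_x^2$ on $D$ is self-adjoint and nonpositive in $L^2(dx/b)$, with compact resolvent. It differs from $\mathcal L$ by an operator bounded from $H^1$ to $L^2$. A Neumann series therefore gives the resolvent bound and the compactness of the resolvent of $\mathcal L$.

If $\Delta(s)=0$, then $s-\mathcal L$ is not onto by (5), so $s$ is an eigenvalue. Conversely, an eigenfunction satisfies $\Delta(s)e(1)=0$. We cannot have $e(1)=0$, because then $e'(1)=0$ and $e\equiv0$. ∎

The behavior of $\Delta$ at high gain is governed by
$$
F(s):=\max_{x\in[0,1]}\Big\{\sqrt{1-x^2}+\sqrt s\,\tau(x)\Big\},\qquad \tau(x):=\int_0^x\frac{dy}{\sqrt{b(y)}},\qquad s>0.
$$

**Lemma 3.** We have $|\Delta(s)|\le\Delta(|s|)$ for all $s\in\mathbb C$. Moreover, $r^{-1}\log\Delta(\lambda s)\to F(s)$ as $\lambda\to\infty$, locally uniformly in $s>0$.

*Proof.* Write $\phi=\sum_ns^n\phi_n$, where $\phi_0=1$ and $\phi_{n+1}''=\phi_n/b$ with zero Cauchy data at $0$. All $\phi_n$ and $\phi_n'$ are nonnegative. Since $p_1>0$, the Taylor coefficients of $\Delta$ are nonnegative, which proves the first claim.

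Now take $\phi=\phi(\cdot,\lambda s)$ with $s>0$. Set $k:=r\sqrt s$ and $\Phi:=\phi+\sqrt b\,\phi'/k$. Between the jumps of $b$,
$$
\Phi'=\frac{k}{\sqrt b}\,\Phi+\frac{b'}{2b}(\Phi-\phi),\qquad0\le\Phi-\phi\le\Phi.
$$
At each jump, $\log\Phi$ changes by a bounded amount. Hence $\log\Phi=k\tau+O(1)$.

Since $\phi$ is nondecreasing, $\phi'\le Ck^2\phi$, so $\phi\le\Phi\le(1+Ck)\phi$. Together with (1), this gives
$$
\log(p_1\phi)(x)=r\big(\sqrt{1-x^2}+\sqrt s\,\tau(x)\big)+O(\log(1+r)).
$$
By Laplace's principle, $r^{-1}\log\int p_1\phi\to F(s)$. The boundary terms of $\Delta$ are positive and at most $C\lambda\exp(k\tau(1))\le C\lambda\exp(rF(s))$, so they do not change the limit. ∎

The next lemma is a quantitative form of the argument of Yang and Lee.

**Lemma 4.** Suppose that $F$ is not analytic at $s_1>0$, and let $0<\rho<s_1$. There is $c>0$ such that, for all large $\lambda$, the function $\Delta$ has at least $cr$ zeros in the disc $|s-\lambda s_1|<\lambda\rho$.

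*Proof.* Let $\Delta_\lambda(\xi):=\Delta(\lambda(s_1+\rho\xi))$. By Lemma 3, $|\Delta_\lambda|\le\exp(Cr)$ on the closed unit disc. If the claim fails, then along some sequence $\lambda\to\infty$ the number $n_\lambda$ of zeros of $\Delta_\lambda$ in the open unit disc is $o(r)$.

Let $\mathcal B_\lambda$ be the finite Blaschke product with these zeros. The function
$$
h_\lambda:=r^{-1}\log|\Delta_\lambda/\mathcal B_\lambda|
$$
is harmonic in the disc, and $h_\lambda\le C$ by the maximum principle. For $\xi\in(-1,1)$, the Blaschke factor with zero $\xi_j$ has modulus between $|\xi-\operatorname{Re}\xi_j|/2$ and $1$. Hence
$$
\int_{-1}^1\big|\log|\mathcal B_\lambda(\xi)|\big|\,d\xi\le Cn_\lambda=o(r).
$$
By Lemma 3, $h_\lambda\to F(s_1+\rho\,\cdot)$ in $L^1(-1,1)$.

By Harnack's inequality, a subsequence of $h_\lambda$ converges locally uniformly to a harmonic function or to $-\infty$. The $L^1$ convergence excludes the second case. Thus $F(s_1+\rho\,\cdot)$ is the restriction of a harmonic function to $(-1,1)$. It is then analytic at $0$, a contradiction. ∎

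To relate the singularities of $F$ to those of $b$, define (in the original variables)
$$
g(x):=\frac{x^2\,b(x)}{a(1-x^2)},\qquad x\in[0,1).
$$
We call $x_0\in(0,1)$ *irregular* if $b$ is not analytic at $x_0$ or if $g'(x_0)\le0$.

**Lemma 5.** Let $b\in\mathscr C^1$, and let $x_0$ be irregular. Then $F$ fails to be analytic at some $s_1\ge s_*:=\min_{[x_0,1)}g>0$.

*Proof.* Otherwise, $F$ is analytic on $(s_0,\infty)$ for some $s_0\in(0,s_*)$. Fix $s>s_0$, and let $x$ be any maximizer in the definition of $F(s)$. The slope of the maximized function is positive at $0$ and tends to $-\infty$ at $1$. Hence $x\in(0,1)$, and the first-order condition reads $g(x)=s$.

The function $s'\mapsto\sqrt{1-x^2}+\sqrt{s'}\,\tau(x)$ touches $F$ from below at $s$. Therefore $F'(s)=\tau(x)/(2\sqrt s)$, and
$$
x=x(s):=\sqrt{1-\big(F(s)-2sF'(s)\big)^2}.
$$
So the maximizer is unique and analytic in $s$.

Differentiating $g(x(s))=s$ gives $g'(x(s))x'(s)=1$, so $x'$ never vanishes. Since $x(s)<1$ and $x(s)\to1$ as $s\to\infty$, we have $x'>0$. Thus $x(\cdot)$ is an analytic diffeomorphism from $(s_0,\infty)$ onto an interval $(x_*,1)$, with inverse $g$. On this interval, $g'>0$ and both $g$ and $b$ are analytic.

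Finally, $g(x_*)=s_0<s_*$ forces $x_*<x_0$. Hence $x_0$ is not irregular, a contradiction. ∎

**Theorem 1.** Let Assumption 1 hold, let $z$ be a steady state, and fix any $a>0$. Suppose that $b=\alpha\circ z$ has an irregular point $x_0$. Then there is
$$
s_1\ \ge\ \frac{\min b}{a}\,\frac{x_0^2}{1-x_0^2}
$$
such that the following statements hold.

1. For each $\rho\in(0,s_1)$ there is $c>0$ such that, for all large $\sigma$, the linearized error dynamics have at least $c\sqrt\sigma$ eigenvalues in the disc $|s-s_1\sigma|<\rho\sigma$. They are counted as zeros of the characteristic function.
2. For all large $\sigma$, the equilibrium $\{e=0\}$ of the nonlinear error dynamics is Lyapunov unstable in $H^1$.

*Proof.* Statement 1 follows from Lemmas 2, 4 and 5.

For statement 2, fix a large $\lambda$ and a zero $s_0$ of $\Delta$ with $\operatorname{Re}s_0>0$. Constants may now depend on $\lambda$. Let $\phi:=\phi(\cdot,s_0)$, and choose a real $e_*\in\mathscr C_c^\infty(0,1)$ with $\int e_*\phi\ne0$. By Lemma 2, there is $\gamma\in(0,\operatorname{Re}s_0)$ such that $(s-\mathcal L)^{-1}:L^2\to H^2$ is uniformly bounded on the line $\operatorname{Re}s=\gamma$.

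Suppose that the solution starting from $e_o=\varepsilon e_*$, with $\varepsilon>0$, satisfies $|e|_{H^1}\le\delta\le\delta_0$ for all $t\ge0$. By (4),
$$
\mathcal N^2:=\int_0^\infty\exp(-2\gamma t)|e|_{H^2}^2\,dt<\infty.
$$
The function $v:=e-\exp(-t)e_o$ vanishes at $t=0$ and solves
$$
v_t=\mathcal Lv+f+\exp(-t)(\mathcal L+1)e_o.
$$
Plancherel's theorem on $\operatorname{Re}s=\gamma$ gives $\mathcal N\le C(\varepsilon+\varpi(\delta)\mathcal N)$. Hence $\mathcal N\le C\varepsilon$ if $\delta$ is small.

By (5), $\frac d{dt}\int e\phi=s_0\int e\phi+\int f\phi$. Since $\int e\phi$ is bounded in time,
$$
\varepsilon\Big|\int e_*\phi\Big|=\Big|\int_0^\infty\exp(-s_0t)\Big(\int f\phi\Big)dt\Big|\le C\varpi(\delta)\mathcal N\le C\varpi(\delta)\varepsilon.
$$
This is impossible once $\delta$ is below a threshold independent of $\varepsilon$. Thus, for every $\varepsilon>0$, the solution leaves one fixed ball. ∎

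**Remark 1.** The lower bound on $s_1$ involves the position of the irregular point but not the size of the defect. A smaller defect may postpone the instability to larger gains, but it does not weaken this bound.

### 5.2 A mismatch tolerance independent of the gain

For $R>1$, define
$$
\bar\delta_R:=\sup_{t\ge0}\ \sup_{x\in\mathbb C,\ |x|<R}|b(x,t)-a|,
$$
provided that each $b(\cdot,t)$ extends to an even holomorphic function on $|x|<R$. Otherwise, set $\bar\delta_R:=\infty$.

The estimates in [1] involve norms of the kernel $p$, which are exponentially large in $r$. We avoid this loss by computing exactly how $P$ conjugates multiplication by $x^2$. Fix $\theta\in(0,1/2)$, and set
$$
\kappa:=\tfrac12\sqrt{\theta\lambda},\qquad\|w\|^2:=\int\exp\big(2\kappa(x-1)\big)|w|^2,\qquad (Vw)(x):=\int_x^12y\,w(y)\,dy.
$$
We also write $\|\cdot\|$ for the induced operator norm.

**Lemma 6.** The operators $P^{\pm1}$ have $L^2$ norm at most $\exp(Cr)$, and
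$$
Y:=P^{-1}x^2P=x^2-\frac\lambda4V^2,\qquad\|Y\|\le1+\frac4\theta. \tag{6}
$$
Furthermore, let $\xi,\zeta\in\mathbb C$ satisfy $\zeta^2=\xi^2+\lambda$, and let $\Gamma(\xi):=\xi\sinh\xi+\frac\lambda2\cosh\xi$. Then
$$
\int(Pw)\cosh(\xi x)=\int w\cosh(\zeta x),\qquad\int p_1\cosh(\xi x)=\zeta\sinh\zeta-\Gamma(\xi). \tag{7}
$$

*Proof.* The kernel of $V^{n+1}$ is $2y(y^2-x^2)^n/n!$. Comparison with the series for $p$ shows that $P^{\pm1}=\exp(\pm\lambda V/4)$. The kernels of $P^{\pm1}-I$ are therefore bounded by $\lambda\mathcal I(\lambda)\le\exp(Cr)$.

The same formula gives $x^2V-Vx^2=-V^2$, and hence $x^2V^n-V^nx^2=-nV^{n+1}$. Summing, we find $x^2P-Px^2=-\frac\lambda4V^2P$, which is the identity in (6). After conjugation by the weight, the kernel of $V$ is at most $2\exp(-\kappa(y-x))$ for $y\ge x$. So $\|V\|\le2/\kappa$, and the bound in (6) follows.

For (7), let $\psi(y):=\cosh(\xi y)-\int_0^yp(x,y)\cosh(\xi x)\,dx$, so that $\int(Pw)\cosh(\xi x)=\int w\psi$. Testing (2) against $\cosh(\xi x)$, for $w\in\mathscr C_c^\infty(0,1)$, gives $\psi''=\zeta^2\psi$. Since $\psi(0)=1$ and $\psi'(0)=0$, we have $\psi(y)=\cosh(\zeta y)$. Evaluating $\psi'(1)$ gives the second identity. ∎

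Set $Q:=I-Y=P^{-1}(1-x^2)P$. The next lemma supplies the bounds for the small-gain argument.

**Lemma 7.** Let $\operatorname{Re}s\ge-(1-\theta)\lambda$, $G:=(s+\Lambda)^{-1}$, and $h:=GP^{-1}p_1$. With $C$ depending only on $\theta$,
$$
\|G\|+\|sG\|\le C,\qquad|s\,(GQv)(1)|\le Cr^{1/2}\|v\|\quad\forall v\in L^2, \tag{8}
$$
$$
|h(1)|\le C,\qquad\|Qh\|\le Cr^{-1/2}. \tag{9}
$$

*Proof.* Let $\eta:=\sqrt{s+\lambda}$ and $k:=\sqrt s$, with nonnegative real parts. Since $\operatorname{Re}\eta^2\ge4\kappa^2$,
$$
\operatorname{Re}\eta\ge\max\{2\kappa,|\eta|/\sqrt2\},\qquad r+|k|\le C|\eta|,\qquad|\sinh\eta|\ge c\exp(\operatorname{Re}\eta).
$$

*Proof of (8).* The kernel of $G$ is symmetric and equals $\cosh(\eta x)\cosh(\eta(1-y))/(\eta\sinh\eta)$ for $x\le y$. After conjugation by the weight, its modulus is at most $C|\eta|^{-1}\exp(-|x-y|\operatorname{Re}\eta/2)$. Thus $\|G\|\le C|\eta|^{-2}$, which gives the first bound.

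By (6), $(GQv)(1)=(\eta\sinh\eta)^{-1}\int v\chi$, where
$$
\chi(y):=(1-y^2)\cosh(\eta y)+\frac{\lambda y}2\int_0^y(y^2-x^2)\cosh(\eta x)\,dx.
$$
We have $|\chi(y)|\le C(1-y+\lambda|\eta|^{-2})\exp(y\operatorname{Re}\eta)$. The Cauchy–Schwarz inequality then yields
$$
|s(GQv)(1)|\le C\big(|\eta|^{-1/2}+\lambda|\eta|^{-3/2}\big)\|v\|\le Cr^{1/2}\|v\|.
$$

*Proof of (9).* By (7), $h(1)=1-S$ with $S:=\Gamma(k)/(\eta\sinh\eta)$. Since
$$
\operatorname{Re}(\eta-k)=\frac{\lambda\operatorname{Re}(\eta+k)}{|\eta+k|^2}\ge\frac{c\lambda}{|\eta|},
$$
we obtain $|S|\le C(1+\lambda/|\eta|)\exp(-c\lambda/|\eta|)\le C$.

Next, let $W(\xi):=\int(Ph)\cosh(\xi x)$. Test $(s+\Lambda)h=P^{-1}p_1$ against $\cosh(\zeta x)$ and use (7). This gives
$$
W=m\cdot\big(S\,\zeta\sinh\zeta-\Gamma\big),\qquad m(\xi):=\frac1{s-\xi^2}.
$$
By (7) again, $\int(Qh)\cosh(\zeta x)=W-W''$, where primes denote derivatives in $\xi$.

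We estimate this quantity for $\zeta=\kappa+i\nu$, $\nu\in\mathbb R$. There,
$$
r+|\xi|\le C|\zeta|,\qquad\operatorname{Re}(s-\xi^2)=\operatorname{Re}(\eta^2-\zeta^2)\ge|\zeta|^2,
$$
$$
2(\operatorname{Re}\xi)^2=|\zeta^2-\lambda|+\operatorname{Re}(\zeta^2-\lambda)\le2\kappa^2.
$$
These inequalities have the following consequences.

- We have $|m^{(j)}|\le C|\zeta|^{-2-j}$ for $j=0,1,2$.
- The function $\zeta\sinh\zeta$ and its first two derivatives in $\xi$ are bounded by $C|\zeta|\exp(\kappa)$, because $\zeta'=\xi/\zeta$ and $\zeta''=\lambda/\zeta^3$ are bounded.
- We have $|\Gamma|+|\Gamma'|\le C|\zeta|^2\exp(\kappa)$.

The term $m\Gamma$ is too large to be estimated on its own. However, $\Gamma-\Gamma''=-2\cosh\xi$, so
$$
m\Gamma-(m\Gamma)''=-2m\cosh\xi-2m'\Gamma'-m''\Gamma.
$$
Altogether, $|W-W''|\le C\exp(\kappa)/|\zeta|$. Plancherel's theorem, applied to the even extension of $Qh$ multiplied by $\exp(\kappa x)$, gives
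$$
\frac\pi2\exp(2\kappa)\|Qh\|^2\le\int_{\mathbb R}|W-W''|^2d\nu\le C\exp(2\kappa)\int_{\mathbb R}\frac{d\nu}{\kappa^2+\nu^2}.
$$
Hence $\|Qh\|^2\le C/\kappa\le C/r$. ∎

**Theorem 2.** Let $\theta\in(0,1/2)$ and $R:=\sqrt{2+8/\theta}$. There is $\varepsilon_\theta>0$, depending only on $\theta$, with the following property. Suppose that Assumption 1 holds and that $\bar\delta_R\le\varepsilon_\theta a$. Then, for every $\sigma\ge a$, there is $\omega>0$ such that all $e_o\in\mathscr E_o(\omega)$ satisfy
$$
|e(\cdot,t)|_{H^1}\le\exp\Big(C\sqrt{\sigma/a}-(1-2\theta)\sigma t\Big)|e_o|_{H^1}\qquad\forall t\ge0.
$$
If $\alpha\in\mathscr C^3$, one can take $\omega=\exp(-C\sqrt{\sigma/a})$. The constant $C$ depends only on $\theta$, $\alpha/a$ and $M$.

*Proof.* Write $\varepsilon:=\varepsilon_\theta\le\theta$, to be fixed below.

*Step 1: the transformed equation.* Let $\mu(t):=b(1,t)\in[1-\varepsilon,1+\varepsilon]$. Since $b$ is even and $b_x(1,t)=0$, we can write
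$$
b/\mu=1+(1-x^2)^2\beta,\qquad\beta=\sum_{n\ge0}\beta_n(t)x^{2n},
$$
with $\beta$ holomorphic on $|x|<R$. The maximum principle gives $|\beta|\le4\varepsilon/(R^2-1)^2\le\varepsilon$, so $|\beta_n|\le\varepsilon R^{-2n}$. By (6), $\|Y\|\le R^2/2$. Hence
$$
B:=P^{-1}\beta P=\sum_n\beta_nY^n\qquad\text{satisfies}\qquad\|B\|\le2\varepsilon.
$$

Until the end of Step 3, we use $\int_0^t\mu(t')\,dt'$ as the time variable. Equation (3) becomes
$$
e_t=\big((b/\mu)e\big)_{xx}-p_1e(1,t)+d\,p_1+f/\mu,\qquad d:=(1-1/\mu)\,e(1,t).
$$
The function $(b/\mu)e$ belongs to $D$ and equals $e(1,t)$ at $x=1$. Set $w:=P^{-1}e$ and $v:=BQw$. By (2),
$$
w_t=-\Lambda(w+Qv)+d\,P^{-1}p_1+P^{-1}f/\mu,\qquad Qv\in D_N,\quad(Qv)(1)=0.
$$
With $J(w):=r^{1/2}\|Qw\|+|w(1)|$, we have
$$
r^{1/2}\|v\|+|d|\le2\varepsilon J(w). \tag{10}
$$

*Step 2: the small-gain estimate.* Fix $T>0$ and $\gamma:=(1-\theta)\lambda$. For a scalar function $X$ of time, let $[X]^2:=\int_0^T\exp(2\gamma t)X(t)^2dt$.

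Write $w=w^0+w^1$, where $w^0_t=-\Lambda w^0+P^{-1}f/\mu$ and $w^0(0)=w(0)$. Multiplying this equation by $\exp(2\gamma t)w^0$ and integrating, we get
$$
\big[|w^0|_{H^1}\big]\le\exp(Cr)\big(|e_o|_{L^2}+[|f|_{L^2}]\big). \tag{11}
$$

Replace $v$ and $d$ by zero after time $T$, which does not affect $w^1$ on $[0,T]$. The Laplace transforms, marked by tildes, then satisfy on $\operatorname{Re}s=-\gamma$
$$
\tilde w^1=(sG-I)Q\tilde v+\tilde d\,h,\qquad\tilde w^1(1)=s(GQ\tilde v)(1)+\tilde d\,h(1).
$$
By Plancherel's theorem, (6) and (8)–(10), we have $[J(w^1)]\le C_\theta\,\varepsilon[J(w)]$, where $C_\theta$ depends only on $\theta$. Fix $\varepsilon$ so that $C_\theta\varepsilon\le1/2$. Then $[J(w)]\le2[J(w^0)]$.

Since $\|h\|\le\exp(Cr)$, the formula for $\tilde w^1$ also gives $[\|w^1\|]\le\exp(Cr)[J(w)]$. Combining these bounds with (11), we obtain
$$
[|e|_{L^2}]\le\exp(Cr)\big(|e_o|_{L^2}+[|f|_{L^2}]\big). \tag{12}
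$$

*Step 3: the nonlinear remainder.* Suppose that $|e|_{H^1}\le\delta\le\delta_0$ on $[0,T]$. Since $1/2\le\mu\le2$, inequality (4) holds in the new time with $2\lambda$ in place of $4\lambda$ and with adjusted constants. Integrate it against $\exp(2\gamma t)$, and use (3) and (12):
$$
\exp(2\gamma T)E(T)+c\,[|e|_{H^2}]^2\le\exp(Cr)\Big(|e_o|_{H^1}^2+\varpi(\delta)^2[|e|_{H^2}]^2\Big).
$$
Choose $\delta$ so that the last term is absorbed. If $\alpha\in\mathscr C^3$, one can take $\delta=\exp(-Cr)$. We find
$$
|e(\cdot,T)|_{H^1}\le\exp(Cr-\gamma T)|e_o|_{H^1}.
$$
If $|e_o|_{H^1}\le\omega:=\frac\delta2\exp(-Cr)$, a continuity argument shows that $|e|_{H^1}$ never reaches $\delta$. The estimate therefore holds for all $T$.

Finally, the new time is at least $1-\varepsilon$ times the old one, and $(1-\theta)(1-\varepsilon)\ge1-2\theta$. ∎

### 5.3 The system without a source

When $u=0$, all steady states are constant, and they have no irregular points. The unstable zeros of $\Delta$ can nevertheless affect transients. In [1, Theorem 1], the overshoot constant depends only on $\sigma/a$. The next result shows that such a bound cannot extend to all large gains, even for an arbitrarily small mismatch and a radius that depends on $z_o$.

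**Theorem 3.** Let $u=0$, and fix $a>0$. Suppose that $\alpha\in\mathscr C^2(\mathbb R;\mathbb R_{>0})$ has finite positive limits $\alpha_+\ne\alpha_-$ at $\pm\infty$. For every sufficiently large $\sigma$ and every $K>0$, there is a cosine polynomial $z_o$ for which the statement
$$
|e(\cdot,t)|_\infty\le K|e_o|_{H^1}\qquad\forall t\ge0,\ \forall e_o\in\mathscr E_o(\omega) \tag{13}
$$
is false for every $\omega>0$.

*Proof.* *Step 1: a two-valued profile.* Set $x_0:=\sqrt{\alpha_+}/(\sqrt{\alpha_+}+\sqrt{\alpha_-})$. In this proof, $b$ denotes the function equal to $\alpha_+$ on $[0,x_0)$ and to $\alpha_-$ on $[x_0,1]$. Note that $\tau(1)=2\tau(x_0)$.

For small $s$, the maximizers defining $F(s)$ lie in $(0,x_0)$, so $F(s)=\sqrt{1+s/\alpha_+}$. As $s\to\infty$, we have $F(s)/\sqrt s\to\tau(1)\ne\alpha_+^{-1/2}$. Hence $F$ is not analytic on all of $(0,\infty)$. By Lemma 4, for every large $\lambda$ the function $\Delta$ has a zero $s_0$ with $\operatorname{Re}s_0>0$. Fix such a $\lambda$, and choose $\phi$ and $e_*$ as in the proof of Theorem 1.

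*Step 2: a lower bound on $K$.* Write $A(z)-A(\hat z)=\bar b\,e$, where $\bar b:=\int_0^1\alpha(z-\vartheta e)\,d\vartheta$. Testing the error equation against $\phi$ and using $\Delta(s_0)=0$, we obtain
$$
\begin{aligned}
\frac d{dt}\int e\phi={}&s_0\int e\phi+s_0\int\Big(\frac{\bar b}b-1\Big)e\phi\\
&-e(1,t)\Big[\big(\alpha(\hat z(1,t))-\alpha_-\big)p_{10}\phi(1)+\big(\bar b(1,t)-\alpha_-\big)\phi'(1)\Big].
\end{aligned}
$$
Suppose that (13) holds, and take $e_o=\varepsilon e_*$. Integrate this identity against $\exp(-s_0t)$, divide by $\varepsilon$, and let $\varepsilon\to0$. Both $\bar b$ and $\alpha(\hat z)$ tend uniformly to $\alpha(z)$, so
$$
1\le CK\int_0^\infty\exp(-t\operatorname{Re}s_0)\Big(|\alpha(z(\cdot,t))-b|_{L^1}+|\alpha(z(1,t))-\alpha_-|\Big)dt. \tag{14}
$$
Here $C$ does not depend on $z_o$, $K$ or $\omega$. It remains to make the integral arbitrarily small.

*Step 3: trajectories with an almost stationary profile.* Let $k:=\pi/\tau(1)$ and
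$$
v(x,t):=\exp(-k^2t)\,b(x)^{-1/2}\cos(k\tau(x)).
$$
This function is Lipschitz and has zero mean. It is positive for $x<x_0$ and negative for $x>x_0$. Set $A_\infty(v):=\alpha_\pm v$ for $\pm v\ge0$. Then $A_\infty(v)_x=-k\exp(-k^2t)\sin(k\tau)$, so $v_t=A_\infty(v)_{xx}$ with zero boundary flux.

Let $Z_n$ be the $n$-th partial sum of the cosine series of $v(\cdot,0)$. Let $z_n$ solve $\Sigma$ with $z_o=nZ_n$. Then $v_n:=z_n/n$ solves $\partial_tv_n=A_n(v_n)_{xx}$, where $A_n(v):=A(nv)/n$. We have $A_n'\ge\inf\alpha>0$, and $A_n\to A_\infty$ locally uniformly.

The primitive $U_n:=\int_0^x(v_n-v)\,dy$ vanishes at both ends. Therefore
$$
\begin{aligned}
\frac12\frac d{dt}|U_n|_{L^2}^2&=-\int(v_n-v)\big(A_n(v_n)-A_\infty(v)\big)\\
&\le-c|v_n-v|_{L^2}^2+C|A_n(v)-A_\infty(v)|_{L^2}^2.
\end{aligned}
$$
Hence $v_n\to v$ in $L^2((0,1)\times(0,T))$ for every $T$. The $L^2$ energy identity bounds $\partial_xv_n$ in the same space. By Agmon's inequality, $\int_0^T|v_n-v|_\infty^2dt\to0$.

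Along a subsequence, $v_n(\cdot,t)\to v(\cdot,t)$ uniformly for almost every $t>0$. For such $t$, we have $\alpha(z_n(x,t))\to b(x)$ at every $x\ne x_0$, including $x=1$. By dominated convergence, the integral in (14) tends to zero, so (14) fails for some $n$. ∎

## 6 Examples

Theorems 1 and 2 give an exact criterion for a simple family of operating conditions. Fix $z_*\in\mathbb R$ and take $a:=\alpha(z_*)$. For small $\varepsilon>0$, the source $u=\varepsilon\pi^2\cos(\pi x)$ holds the steady state
$$
z^\varepsilon(x):=A^{-1}\big(A(z_*)+\varepsilon\cos(\pi x)\big).
$$

**Corollary 1.** For $\alpha\in\mathscr C^2(\mathbb R;\mathbb R_{>0})$, the following statements about the error dynamics at $z^\varepsilon$ are equivalent.

1. The function $\alpha$ is analytic at $z_*$.
2. For all small $\varepsilon>0$, the origin is locally exponentially stable in $H^1$ for every $\sigma\ge a$.
3. For some $\varepsilon>0$, the origin is Lyapunov stable in $H^1$ for an unbounded set of gains $\sigma$.

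*Proof.* We have $b(x)=\chi(\varepsilon\cos(\pi x))$, where $\chi(v):=\alpha(A^{-1}(A(z_*)+v))$ and $\chi(0)=a$. If statement 1 holds, then $\chi$ is holomorphic near $0$. Thus $\bar\delta_R\to0$ as $\varepsilon\to0$ for each $R$, and Theorem 2 gives statement 2. Statement 2 implies statement 3.

If statement 3 holds, Theorem 1 shows that $b$ is analytic at $1/2$. Hence $\chi$ is analytic at $0$. The map $v\mapsto A^{-1}(A(z_*)+v)$ has derivative $1/\chi$, so it is an analytic local diffeomorphism. Therefore $A$ and $\alpha=A'$ are analytic at $z_*$. ∎

For instance, take $z_*=0$ and $\alpha(z)=a(1+\delta\exp(-1/z^2))$, with $\alpha(0)=a$ and $\delta>0$. This diffusivity is smooth, and it tends to $a$ in every $\mathscr C^j$ norm as $\delta\to0$. Yet, for all $\delta,\varepsilon>0$, the linearized error at $z^\varepsilon$ has modes that grow at a rate of at least $(1/3-o(1))\sigma$ as $\sigma\to\infty$. When known sources are allowed, no smallness condition on the mismatch and finitely many of its derivatives can therefore admit all gains.

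Real analyticity alone is not sufficient when the profile varies strongly. Consider the plasma diffusivity $\alpha(z)=(z^2+10^{-3})^{5/4}$ of [1] at the steady state $z=1+\cos(2\pi x)$. Then
$$
a\,g(1/3)=\alpha(1/2)/8>\alpha(0)/3=a\,g(1/2).
$$
So $g'$ is negative somewhere, and Theorem 1 gives instability at all large gains, for every choice of $a$.

Theorem 2 also covers unforced trajectories.

**Corollary 2.** Let $u=0$, let $\alpha\in\mathscr C^2(\mathbb R;\mathbb R_{>0})$ be analytic at $z_*$, and take $a=\alpha(z_*)$. Fix $\theta\in(0,1/2)$ and a finite sum $\varphi=\sum_n\varphi_n\cos(n\pi x)$. For all small $\varepsilon$, the conclusion of Theorem 2 holds along the solution with $z_o=z_*+\varepsilon\varphi$.

*Proof.* Consider the series $v=\sum_{n\ge0}v_n(t)\cos(n\pi x)$ with continuous coefficients and finite norm $\sum_n\exp(\pi Rn)\sup_{t\ge0}|v_n(t)|$. They form a Banach algebra. Write $A(z_*+v)=A(z_*)+av+\Psi(v)$, where $\Psi$ is holomorphic near $0$ and $\Psi(v)=O(v^2)$. In terms of $v=z-z_*$, the system $\Sigma$ reads
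$$
v_n(t)=\varepsilon\varphi_n\exp(-an^2\pi^2t)-n^2\pi^2\int_0^t\exp\big(-an^2\pi^2(t-t')\big)\,\Psi(v)_n(t')\,dt'.
$$
The linear integral operator has norm at most $1/a$. For small $\varepsilon$, the right-hand side is thus a contraction on a ball of radius $O(\varepsilon)$. Its fixed point is a classical solution, so it equals $z-z_*$. It is even, holomorphic and $O(\varepsilon)$ on $|\operatorname{Im}x|<R$, uniformly in $t$. Hence Assumption 1 holds and $\bar\delta_R=O(\varepsilon)$. ∎

The initial state simulated in [1] has this form, although we do not claim that its amplitude is below our threshold. Some restriction on $z_o$ is needed for a uniform overshoot bound. Indeed, Theorem 3 applies to the analytic diffusivity $a(1+\delta\tanh z)$ for every $\delta\in(0,1)$.

## 7 Conclusion and Research Perspectives

Under the $\mathscr C^2$ hypothesis of [1], with known sources allowed, the restriction on the gain cannot be removed. It remains necessary for some $\mathscr C^\infty$ diffusivities that are arbitrarily close to a constant. It can be removed when the mismatch is small as an even holomorphic function on a sufficiently large disc. For small cosine sources, analyticity of the diffusivity at the operating point is the exact dividing line.

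Two questions remain open. First, Theorem 2 requires holomorphy on a large disc, whereas Theorem 1 gives necessary conditions on the real interval. We have not characterized all the profiles that admit arbitrarily large gains. Second, Theorem 3 lets the initial state vary and does not assert that the error diverges. For a fixed unforced trajectory with a non-analytic diffusivity, we do not know whether the overshoot must grow faster than $\exp(C\sqrt{\sigma/a})$ for every $C$.
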